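\documentclass{article}
\usepackage[lined,ruled,vlined]{algorithm2e}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{{\sf M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{On Optimal Reductions for Multivariate\\
Polynomial Multiplication in Chebyshev Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Giorgi has shown that a univariate product in Chebyshev basis reduces in linear
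time to two products in monomial basis. In $d$ variables, his reduction followed
by Kronecker substitution needs univariate products whose total length is $2^d$
times the size of the result, and $2^dd!$ times for polynomials of bounded total
degree. We show that this overhead can be removed. For $d\ge2$ and bounded partial
degrees, over any field with at least four elements, one univariate product
asymptotically as long as the result suffices. For fixed $d\ge3$, over any
infinite field, we reach the constant $1+\varepsilon$ in linear time, with a
bounded number of products, for every convex notion of degree. This includes total
and Euclidean degree. No bilinear reduction has a constant below $1$. Our
reductions restrict polynomials to Lissajous curves, and for $d=2$ we determine
the best constant that such reductions can reach.
\end{abstract}

\section{Introduction}

Smooth functions on a cube are commonly approximated by truncated expansions in
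products of Chebyshev polynomials. The truncation may bound the partial degrees,
the total degree, or the Euclidean degree advocated in \cite{Tre17}. To multiply
such expansions, one would like to reuse fast univariate multiplication in
monomial basis as a black box, with as little overhead as possible.

In one variable, Giorgi \cite{Gio12}, extending work of Lima, Panario and Wang
\cite{LPW10}, gave a linear time reduction with constant two. It calls two
monomial products, each as long as the result. This constant compounds with the
number $d$ of variables. The underlying reason is that a Chebyshev expansion is a
Laurent polynomial in which a typical coefficient is repeated $2^d$ times.
Kronecker substitution then adds a second overhead, since it pads the support to a
box. For trivariate polynomials of bounded total degree, the resulting univariate
products have $48$ times as many coefficients as the answer.

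In this work we determine how far this constant can be lowered. Let $N$ be the
number of coefficients of the result. We prove the following.
\begin{itemize}
\item For $d\ge2$ and bounded partial degrees, over a field with at least four
elements, one univariate product and $O(dN)$ further operations suffice. Its
length is $(1+o(1))N$ as the degrees grow (Theorem~\ref{thm:box}).
\item For fixed $d\ge3$, any fixed convex notion of degree and any fixed
$\varepsilon>0$, over an infinite field, a bounded number of univariate products
of total length at most $(1+\varepsilon)N$ and $O(N)$ further operations suffice
in large degree (Theorem~\ref{thm:main}). This is our main result.
\item Every bilinear reduction has total length at least $(1-o(1))N$. For $d=2$,
reductions by restriction to Lissajous curves can do no better than padding the
support to a rectangle (Theorem~\ref{thm:lower}).
\end{itemize}
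Thus, from three variables on, a product in Chebyshev basis costs asymptotically
no more than a univariate monomial product with essentially the same number of
output coefficients. This holds whichever univariate algorithm is used. The linear
term in the main result depends on $\varepsilon$ and on the notion of degree, and
we make no claim about its practical size.

{\it Organization of the paper}. Section~\ref{sec:model} fixes notation and
defines reductions. Section~\ref{sec:known} reviews the available methods.
Section~\ref{sec:box} gives an explicit algorithm for bounded partial degrees.
Section~\ref{sec:general} treats convex supports and compares the constants with
earlier ones. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Multivariate Multiplication in Chebyshev Basis}\label{sec:model}

\subsection{Notation}

Let $\K$ be a field and $L=\K[z_1^{\pm1},\dots,z_d^{\pm1}]$. Put
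$x_i=z_i+z_i^{-1}$ and $R=\K[x_1,\dots,x_d]$. The ring $R$ consists of the
elements of $L$ fixed by all the inversions $z_i\mapsto z_i^{-1}$. Moreover, $L$
is a free $R$-module with basis $z^\eta$, $\eta\in\{0,1\}^d$.

We use the monic normalization $D_0=1$ and $D_k(z+z^{-1})=z^k+z^{-k}$ for $k\ge1$,
and we write $D_\alpha=\prod_iD_{\alpha_i}(x_i)$ for $\alpha\in\N^d$. Since
$D_k(2x)=2T_k(x)$ for $k\ge1$, passing to the usual Chebyshev basis only rescales
coefficients. The monic (Dickson) form also makes sense in characteristic two.

A \emph{shape} is a convex body $P\subset\R^d$ which is invariant under all sign
changes of the coordinates. This is what we mean by a convex notion of degree. The
unit balls of $\ell_\infty$, $\ell_1$ and $\ell_2$ give partial, total and
Euclidean degree. For real $m\ge0$ let
\[
V_m=\operatorname{span}\{D_\alpha:\alpha\in\N^d\cap mP\}.
\]
This is the space of elements of $R$ whose exponents in $z$ lie in $mP$. As
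$\N^d\cap mP$ is closed under decreasing coordinates, $V_m$ is also spanned by the
$x^\alpha$ with $\alpha\in\N^d\cap mP$. A product of subspaces denotes the span of
the products of their elements, so that $V_mV_{m'}\subset V_{m+m'}$.

We put $v=\vol P$ and $h(u)=\max_{\xi\in P}\ip u\xi$. The function $h$ is
nondecreasing in each $|u_i|$. Fix $\kappa$ with $[-1,1]^d\subset\kappa P$.
Considering the cubes $\alpha+[0,1]^d$ gives
\begin{equation}\label{eq:dim}
2^{-d}v\,m^d\le\dim V_m\le2^{-d}v\,(m+\kappa)^d.
\end{equation}
Our problem is to compute $c=ab$ from $a,b\in V_n$, all three being written in the
basis $(D_\alpha)$. The size of the result is $N=\dim V_{2n}$.

\subsection{Reductions}

\begin{definition}
A (bilinear) \emph{reduction} with $s$ calls consists of linear maps $A_j,B_j$
from $V_n$ to the polynomials in $\K[w]$ of degree less than $p_j$, for
$1\le j\le s$, and of a linear map $C$ such that
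\[
ab=C\bigl(A_1(a)B_1(b),\dots,A_s(a)B_s(b)\bigr)\quad\text{for all }a,b\in V_n.
\]
Its \emph{length} is $\sum_j(2p_j-1)$. A sequence of reductions indexed by $n$
runs in \emph{linear time} if these linear maps are computed by straight-line
programs over $\K$ with $O(N)$ operations. Its \emph{constant} is the upper limit
of the length divided by $N$.
\end{definition}

Let $\M(p)$ be the cost of multiplying polynomials with $p$ coefficients in
monomial basis, and assume as usual that $\M(p)/p$ is nondecreasing. A linear time
reduction then multiplies in $\M(\sum_jp_j)+O(N)$ operations.

For $u\in\Z^d\setminus\{0\}$ and $t\in(\K^*)^d$, the \emph{Lissajous substitution}
with direction $u$ and parameter $t$ is the $\K$-algebra homomorphism
\[
\sigma_{u,t}:L\to\K[w^{\pm1}],\qquad z_i\mapsto t_iw^{u_i}.
\]
For complex $t_i$ and $w$ of modulus one, it restricts a polynomial in $x$ to a
curve $x_i=2\cos(u_i\theta+\theta_i)$. The exponents in $\sigma_{u,t}(V_n)$ lie
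between $-E(u)$ and $E(u)$, where
\[
E(u)=\max\{\ip u\alpha:\alpha\in\Z^d\cap nP\}.
\]
Rounding a point of $(n-\kappa)P$ to the lattice shows, for $n\ge\kappa$, that
\begin{equation}\label{eq:E}
(n-\kappa)\,h(u)\le E(u)\le n\,h(u).
\end{equation}
A \emph{Lissajous reduction} is a reduction in which every call has the form
$A_j=B_j=w^{E(u)}\sigma_{u,t}$, with $u$ and $t$ depending on $j$. Such a call has
length $4E(u)+1$ and delivers $\sigma_{u,t}(ab)$. Hence any list of substitutions
which is jointly injective on $V_{2n}$ gives a reduction. The difficulty is to
find a list of small length which can be inverted in linear time.

\section{Available Methods}\label{sec:known}

\subsection{Linear Time Reductions}

The $d$-th tensor power of Giorgi's reduction uses $2^d$ products of $d$-variate
polynomials in monomial basis. Kronecker substitution turns each into a univariate
product whose length is the size of the bounding box of the result. This gives the
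constant $2^d\beta(P)$, where $\beta(P)$ is the volume of the smallest
axis-parallel box containing $P$, divided by $v$. Applying Kronecker substitution
directly in $L$ gives the same constant.

Harvey \cite{Har09} has shown that blocks may overlap in a Kronecker substitution,
provided that one also evaluates at reciprocal or negated points. For bivariate
polynomials in monomial basis, he trades one product for several shorter ones of
about the same total length. We use the same principle of undoing overlaps. In
Chebyshev basis, the values at reciprocal points come for free.

\subsection{Evaluation and Interpolation}

Products in Chebyshev basis can be computed with cosine transforms \cite{BT97}, or
with basis conversions \cite{BSS08}, which cost additional multiplications.
Symmetries can be exploited inside the FFT \cite{HLS13}. Polynomials in monomial
basis can also be evaluated and interpolated quickly on grids having the shape of
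their support \cite{HS13}. These methods are quasi-linear, but they are not linear
time reductions in the above sense.

Lissajous curves are a known tool for multivariate Chebyshev expansions. Bos, De
Marchi and Vianello \cite{BDV15} use them to obtain trivariate expansions from a
single univariate transform. Dencker and Erb \cite{DE15} interpolate at nodes of
such curves with pairwise coprime frequencies. Our curves differ by their generic
phases, and the question we ask is how short they can be while still determining a
polynomial.

\section{Reduction To One Univariate Product}\label{sec:box}

The following change of basis undoes the overlaps. It is used again in
Section~\ref{sec:general}.

\begin{lemma}\label{lem:basis}
Let $F$ be a field and $Z\in F\setminus\{0,\pm1\}$. Let $\zeta$ have degree $q$
over $F$, with $\zeta^q=Z$. Then the $D_k(\zeta+\zeta^{-1})$, $0\le k<q$, form a
basis of $F(\zeta)$ over $F$. If
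$\sum_{k<q}f_k\zeta^k=\sum_{k<q}g_kD_k(\zeta+\zeta^{-1})$ with $f_k,g_k\in F$,
then
\begin{equation}\label{eq:unfold}
g_0=f_0,\qquad g_k=\frac{f_k-Z^{-1}f_{q-k}}{1-Z^{-2}}\quad(0<k<q).
\end{equation}
\end{lemma}

\begin{proof}
Since $\zeta^{-k}=Z^{-1}\zeta^{q-k}$, we have $f_0=g_0$ and
$f_k=g_k+Z^{-1}g_{q-k}$ for $0<k<q$. Formula \eqref{eq:unfold} inverts this
system.
\end{proof}

Let $a$ and $b$ have degree at most $\delta_i$ in $x_i$. Put $n_i=2\delta_i+1$, so
that $c=ab$ has $N=n_1\cdots n_d$ coefficients. We take the usual Kronecker
strides, except that the last one is halved and twisted. With $e=\delta_{d-1}+1$
and $\tau\in\K\setminus\{0,\pm1\}$, let
\begin{equation}\label{eq:strides}
u_i=n_1\cdots n_{i-1}\quad(1\le i<d),\qquad u_d=e\,u_{d-1},\qquad
t=(1,\dots,1,\tau),
\end{equation}
and write $\sigma=\sigma_{u,t}$. We now recover $c$ from $\sigma(c)$.

\subsection{Removing All But Two Variables}

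Suppose $d\ge3$ and write $c=\sum_{k<n_1}D_k(x_1)\,c_k(x_2,\dots,x_d)$. Every
$\sigma(c_k)$ is a Laurent polynomial in $Z=w^{n_1}$. We apply
Lemma~\ref{lem:basis} with $F=\K(Z)$ and $\zeta=w$. The $f_k$ are found by sorting
the exponents of $\sigma(c)$ modulo $n_1$, and \eqref{eq:unfold} returns
$g_k=\sigma(c_k)$. This leaves $n_1$ instances of the same problem in $d-1$
variables, with $Z$ in place of $w$.

\subsection{The Last Two Variables}

Suppose $d=2$ and put $Z=w^e$. Then $\sigma(x_1)=w+w^{-1}$ and
$\sigma(x_2)=\tau Z+(\tau Z)^{-1}$. Write $c=\sum_{k<2e}D_k(x_1)\,c_k(x_2)$ and
$\bar c_k=\sigma(c_k)\in\K[Z^{\pm1}]$. Lemma~\ref{lem:basis} with $q=e$ gives
$\sigma(c)=\sum_{k<e}g_kD_k(w+w^{-1})$. From $D_{e+k}=D_eD_k-D_{e-k}$ for
$0<k<e$, we obtain
\begin{equation}\label{eq:g}
g_0=\bar c_0+(Z+Z^{-1})\,\bar c_e,\qquad
g_k=\bar c_k-\bar c_{2e-k}+(Z+Z^{-1})\,\bar c_{e+k}\quad(0<k<e).
\end{equation}
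The involution $Z\mapsto\tau^{-2}Z^{-1}$ fixes $\sigma(x_2)$, and hence every
$\bar c_k$. It does not fix $Z+Z^{-1}$, because $\tau^2\ne1$. Therefore
\begin{equation}\label{eq:top}
\bar c_{e+k}=\frac{g_k(Z)-g_k(\tau^{-2}Z^{-1})}
{(1-\tau^2)Z+(1-\tau^{-2})Z^{-1}}\qquad(0\le k<e).
\end{equation}
The remaining $\bar c_k$ follow from \eqref{eq:g}. Finally, the coefficient of
$D_l(x_2)$ in $c_k$ is $\tau^{-l}$ times the coefficient of $Z^l$ in $\bar c_k$.

\begin{algorithm}[!ht]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\DontPrintSemicolon
\caption{{\tt PM-Lissajous}}
\Input{$a,b\in R$ in Chebyshev basis, of degree at most $\delta_i$ in $x_i$, with
$d\ge2$.}
\Output{$c=ab$ in Chebyshev basis.}
\Begin{
let $\sigma=\sigma_{u,t}$ as in \eqref{eq:strides}\;
compute $\sigma(c):=\sigma(a)\,\sigma(b)$ by one univariate product\;
remove $x_1,\dots,x_{d-2}$ in turn using \eqref{eq:unfold}\;
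solve each bivariate instance using \eqref{eq:unfold}, \eqref{eq:top} and
\eqref{eq:g}\;
return $c$
}
\end{algorithm}

\subsection{Complexity Analysis}

\begin{thm}\label{thm:box}
Let $d\ge2$ and let $\K$ have at least four elements. Algorithm
{\tt PM-Lissajous} computes $ab$ with $O(dN)$ operations in $\K$ and one
univariate product of length less than
\[
N\left(1+\frac1{n_{d-1}}+\frac1{n_d}\right).
\]
\end{thm}

\begin{proof}
A suitable $\tau$ exists, and correctness was shown above. Since
$\sum_{i<d}(n_i-1)u_i=n_{d-1}u_{d-1}-1$, the length is
\[
1+2\sum_i(n_i-1)u_i<u_{d-1}\bigl(2n_{d-1}+(n_d-1)(n_{d-1}+1)\bigr)
<u_{d-1}(n_{d-1}n_d+n_{d-1}+n_d).
\]
As elements of $L$, the operands have at most $N$ terms, so applying $\sigma$
costs $O(N)$. Each of the $d-1$ decoding stages handles $O(N)$ coefficients in
total. It uses only additions, scalings and exact divisions by binomials, all of
which take linear time.
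\end{proof}

Padding to a box thus gives the constant $\beta(P)$ for every shape when $d\ge2$.
We next remove this last factor when $d\ge3$.

\section{Reduction For Convex Supports}\label{sec:general}

\begin{thm}\label{thm:main}
Fix $d\ge3$, a shape $P\subset\R^d$, an infinite field $\K$ and $\varepsilon>0$.
For all large $n$, multiplication in $V_n$ has a linear time Lissajous reduction
of length at most $(1+\varepsilon)N$, with a number of calls independent of $n$.
\end{thm}

We first find an almost optimal injective list of substitutions in a degree $m$,
with no regard for running time. We then fix $m$ and lift this list to every large
degree, in such a way that decoding splits into systems of bounded size.

Rational directions with no zero coordinate are dense. Intersecting finitely many
supporting half-spaces, we can therefore enlarge $P$ to a polytopal shape whose
facet normals are such directions, with an arbitrarily small increase in volume.
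By \eqref{eq:dim} it suffices to treat these polytopes, and we assume in
Sections~\ref{sec:one} to \ref{sec:lift} that $P$ is one of them.

Let $\U\subset(\Z\setminus\{0\})^d$ be the set of primitive outer facet normals.
For $u\in\U$, let $\omega_u$ be the $(d-1)$-volume of the corresponding facet
divided by $\|u\|_2$. Cutting $P$ into cones over its facets gives
\begin{equation}\label{eq:cone}
\sum_{u\in\U}\omega_uh(u)=dv.
\end{equation}
We shall use each direction $u$ with a frequency proportional to $\omega_u$.

\subsection{The Rank of One Generic Substitution}\label{sec:one}

\begin{lemma}\label{lem:proj}
Let $S\subset\R^d$ be a finite union of unit cubes, and let $l_u$ be the Lebesgue
measure of $\ip uS\subset\R$. Then
\[
\sum_{u\in\U}\omega_ul_u\ge2d\,v^{1-1/d}(\vol S)^{1/d}.
\]
\end{lemma}

\begin{proof}
We may assume $S\ne\emptyset$. By the Brascamp--Lieb--Luttinger inequality
\cite{BLL74}, for sets $I_u\subset\R$ of finite measure, the volume of
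$\{\xi:\ip u\xi\in I_u\text{ for all }u\}$ does not decrease when each $I_u$ is
replaced by the centered interval of the same measure. Hence the convex body
$B=\{\xi:|\ip u\xi|\le l_u/2\text{ for all }u\in\U\}$ has $\vol B\ge\vol S$.
Minkowski's first inequality \cite[Theorem 7.2.1]{Sch14} states that
\[
\frac1d\sum_{u\in\U}\omega_u\max_{\xi\in B}\ip u\xi\ge v^{1-1/d}(\vol B)^{1/d}.
\]
Each maximum is at most $l_u/2$, and the claim follows.
\end{proof}

In this subsection $\K$ is any field and $t_1,\dots,t_d$ are indeterminates. For a
finite-dimensional subspace $W\subset L$, let $r_u(W)$ be the dimension of the
$\K(t)$-span of $\sigma_{u,t}(W)$, and put
\[
r(W)=\sum_{u\in\U}\omega_u\,r_u(W).
\]
The function $r$ is nondecreasing, and it satisfies
$r(W+W')+r(W\cap W')\le r(W)+r(W')$. We also have $r(gW)=r(W)$ for every nonzero
$g\in L$, because $\sigma_{u,t}(g)\ne0$. Let $\Lambda(W)\subset\Z^d$ be the set of
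lexicographically leading exponents of the nonzero elements of $W$. It has
$\dim W$ elements.

\begin{lemma}\label{lem:lead}
For every finite set $J\subset\Z$, the $\K(t)$-span of
$\bigcup_{e\in J}w^e\sigma_{u,t}(W)$ has dimension at least
$|\ip u{\Lambda(W)}+J|$.
\end{lemma}

\begin{proof}
Let $I=\ip u{\Lambda(W)}+J$. For each $l\in I$, choose $e_l\in J$ and $f_l\in W$
with leading exponent $\alpha_l$ such that $\ip u{\alpha_l}+e_l=l$. Consider the
$I\times I$ matrix whose entry $(l,l')$ is the coefficient of $w^{l'}$ in
$w^{e_l}\sigma_{u,t}(f_l)$. The largest monomial in $t$ occurring in row $l$ is
$t^{\alpha_l}$, and it occurs only on the diagonal. Thus $\prod_lt^{\alpha_l}$ has
a nonzero coefficient in the determinant.
\end{proof}

For $W\subset R$, the leading exponents lie in one orthant, so these two lemmas
alone lose a factor of two. We recover it from the fact that a generic Lissajous
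curve is traversed only once.

\begin{lemma}\label{lem:bir}
For $u\in\U$, the elements $\sigma_{u,t}(x_i)$ generate the field $\K(t)(w)$ over
$\K(t)$.
\end{lemma}

\begin{proof}
Let $F$ be the subfield which they generate. Some $u_i$ is nonzero in $\K$, and
$w$ is separable over $\K(t)(\sigma_{u,t}(x_i))$ for this $i$. Hence $w$ is
separable over $F$. A conjugate $w'$ of $w$ over $F$ satisfies, for every $i$,
\[
(w'/w)^{u_i}=1\qquad\text{or}\qquad t_i^2(ww')^{u_i}=1.
\]
The second equation holds for at most one $i$, since the $t_i$ are algebraically
independent and no $u_i$ is zero. So the first holds for some $i$, and $w'/w$ is a
root of unity. The second then holds for no $i$, since $w$ is transcendental over
$\K(t)$. As $u$ is primitive, we get $w'=w$. Thus $w\in F$.
\end{proof}

\begin{lemma}\label{lem:root}
There is an integer $k_0\ge1$ such that every finite-dimensional subspace
$W\subset R$ satisfies
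\[
r(V_{k_0}W)\ge4d\,v^{1-1/d}(\dim W)^{1/d}.
\]
\end{lemma}

\begin{proof}
Let $H=\max_{u\in\U}\|u\|_1$ and $J=\{-H,\dots,H\}$. Using Lemma~\ref{lem:bir} and
clearing denominators, we find $k_0$ and nonzero $g_u\in\K(t)[w^{\pm1}]$ such that
$g_uw^e$ lies in the $\K(t)$-span of $\sigma_{u,t}(V_{k_0})$ whenever $u\in\U$ and
$|e|\le2H$.

The space $\widetilde W=\bigoplus_{\eta\in\{0,1\}^d}z^\eta W$ has dimension
$2^d\dim W$. For $e\in J$, the set $g_uw^e\sigma_{u,t}(\widetilde W)$ lies in the
$\K(t)$-span of $\sigma_{u,t}(V_{k_0}W)$. Lemma~\ref{lem:lead} therefore gives
\[
r_u(V_{k_0}W)\ge|I_u|,\qquad\text{where }I_u=\ip u{\Lambda(\widetilde W)}+J.
\]
The set $S=\Lambda(\widetilde W)+[0,1]^d$ has volume $2^d\dim W$. Its projection
$\ip uS$ is contained in $I_u+[0,1]$, which has measure $|I_u|$. We conclude by
Lemma~\ref{lem:proj}.
\end{proof}

The next lemma says that no subspace of $V_m$ has a ratio of rank to dimension
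significantly smaller than that of $V_m$ itself. The choice of an extremal
subspace in its proof follows Petridis's argument for sumsets \cite{Pet12}.

\begin{lemma}\label{lem:linear}
Let $m\ge1$ and $\lambda=d\,2^{d+1}/m^{d-1}$. Uniformly over all subspaces
$W\subset V_m$,
\[
\lambda\dim W\le r(W)+O(\sqrt m).
\]
\end{lemma}

\begin{proof}
Put $\varphi(W)=\lambda\dim W-r(W)$. It takes finitely many values on subspaces of
$V_m$. Let $W_0\subset V_m$ maximize it. Let $Y\subset R$ be finite-dimensional
and $g\in R$ nonzero. Then $Y\cap gW_0=gW'$ for some $W'\subset W_0$, and
\[
\varphi(Y+gW_0)\ge\varphi(Y)+\varphi(gW_0)-\varphi(gW')
=\varphi(Y)+\varphi(W_0)-\varphi(W')\ge\varphi(Y).
\]
Start from $Y=W_0$ and let $g$ run through a basis of $V_k$. This shows that
$W_k=V_kW_0$ satisfies $\varphi(W_k)\ge\varphi(W_0)$ for all $k\ge0$.

The numbers $r(W_k)$ are nondecreasing in $k$. They are $O(m)$ for
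$k\le k_0\lceil\sqrt m\rceil$, because $W_k\subset V_{m+k}$. Hence there is
$k=O(\sqrt m)$ with
\[
r(V_{k_0}W_k)\le r(W_{k+k_0})\le r(W_k)+O(\sqrt m).
\]
By \eqref{eq:dim} we have
$\lambda(\dim W_k)^{1-1/d}\le(1+O(m^{-1/2}))\,4d\,v^{1-1/d}$. Together with
Lemma~\ref{lem:root}, this gives
\[
\lambda\dim W_k\le(1+O(m^{-1/2}))\,r(V_{k_0}W_k)\le r(W_k)+O(\sqrt m).
\]
Thus $\varphi(W_0)\le\varphi(W_k)\le O(\sqrt m)$.
\end{proof}

\subsection{Combining Generic Substitutions}

The following statement is an asymptotic analogue, for Lissajous curves, of the
theorem of Hartshorne and Hirschowitz on generic lines \cite{HH82}. Its proof uses
the stationarity argument of {\AA}dlandsvik \cite{Adl87} and Nenashev
\cite{Nen17}, as generalized by Blomenhofer and Casarotti \cite{BC23}. The latter
conclude from the irreducibility of a group action. We have no such action, and
Lemma~\ref{lem:linear} takes its place.

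\begin{prop}\label{prop:generic}
Let $d\ge3$. For every integer $m\ge1$ there are directions
$u^{(1)},\dots,u^{(s)}\in\U$, repetitions allowed, and a nonzero polynomial $\Phi$
in $sd$ variables over the prime field of $\K$, with the following properties.
\begin{enumerate}
\item As $m\to\infty$, we have $\sum_j2m\,h(u^{(j)})\le(1+o(1))\,2^{-d}v\,m^d$.
\item The maps $\sigma_{u^{(j)},t^{(j)}}$ are jointly injective on $V_m$ for all
$t^{(j)}\in(\K^*)^d$ with $\Phi(t^{(1)},\dots,t^{(s)})\ne0$.
\end{enumerate}
\end{prop}

\begin{proof}
The matrix of the joint map has entries which are Laurent polynomials in the
parameters over the prime field $\K_0$. It suffices to prove injectivity for
algebraically independent parameters, since $\Phi$ can then be taken to be the
numerator of a nonzero maximal minor. We may thus assume that $\K$ has infinite
transcendence degree over $\K_0$.

For $\bs=(s_u)\in\N^\U$, an \emph{$\bs$-family} $\bt$ is a list with $s_u$
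substitutions of direction $u$ for each $u$, the coordinates of all their
parameters being algebraically independent over $\K_0$. Let $Y(\bt)\subset V_m$ be
their common kernel. Its dimension $\nu(\bs)$ depends only on $\bs$. We call
parameters \emph{fresh} if their coordinates are algebraically independent over
the field generated by all parameters chosen before.

For fresh $\tau$, put $\rho_u(\bs)=\dim\sigma_{u,\tau}(Y(\bt))=r_u(Y(\bt))$. This
is the amount by which $\nu(\bs)$ drops when $s_u$ increases by one. It is a
nonnegative integer of size $O(m)$, and it is nonincreasing in each coordinate of
$\bs$.

\smallskip
\emph{Step 1: reaching a stationary point.} Start from
$s_u=\lceil\omega_u/\lambda\rceil$ and repeatedly add one to every $s_u$. After
$O(m)$ steps we reach an $\bs$ at which one more step changes no $\rho_u$. Fix
this $\bs$. Then
\begin{equation}\label{eq:su}
\omega_u/\lambda\le s_u\le\omega_u/\lambda+O(m).
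\end{equation}
By monotonicity, adding one member of any direction to an $\bs$-family $\bt$ does
not change the dimension of $\sigma_{u,\tau}(Y(\bt))$, as long as all parameters,
including $\tau$, are algebraically independent. Since this space can only shrink,
it does not change at all. Exchanging one member for another of the same direction
does not change it either, as one sees by comparing both families with their
union.

\smallskip
\emph{Step 2: the kernel is small.} Let $W$ be the sum of the spaces $Y(\bt)$ over
all $\bs$-families $\bt$. We can write $W=Y(\bt_1)+\dots+Y(\bt_k)$. Choose a fresh
$\bs$-family $\bt_0$ and a fresh $\tau$. Exchanging the members of $\bt_i$ for
those of $\bt_0$, one at a time, shows that
$\sigma_{u,\tau}(Y(\bt_i))=\sigma_{u,\tau}(Y(\bt_0))$ for every $i$. Since $W$ is
defined over the field generated by $\bt_1,\dots,\bt_k$, we get
\[
r_u(W)=\dim\sigma_{u,\tau}(W)=\rho_u(\bs).
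\]

Now take any $\bs$-family $\bt$ and intersect $W$ with the kernels of its members
in turn. The process ends with $Y(\bt)$. Consider the moment just before a member
of direction $u$ is imposed. The current space contains $Y(\bt')$, where the
$\bs$-family $\bt'$ consists of the members already imposed, completed by fresh
ones. The next member has rank $\rho_u(\bs)$ on $Y(\bt')$, so it lowers the
current dimension by at least that much. Hence
\[
\dim W\ge\nu(\bs)+\sum_us_u\rho_u(\bs)\ge\nu(\bs)+r(W)/\lambda.
\]
Lemma~\ref{lem:linear} now gives $\nu(\bs)=O(\sqrt m/\lambda)=O(m^{d-1/2})$.

\smallskip
\emph{Step 3: removing the kernel.} Let $Y$ be the current kernel, of dimension
$\nu>0$. The set $\U$ contains $d$ linearly independent vectors. One of them
satisfies $|\ip u{\Lambda(Y)}|\ge\nu^{1/d}$. By Lemma~\ref{lem:lead} with
$J=\{0\}$, a fresh member of this direction lowers $\nu$ by at least $\nu^{1/d}$.
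By concavity, it lowers $\nu^{1-1/d}$ by at least $1-1/d$. So the kernel vanishes
after $O(\nu(\bs)^{1-1/d})=o(m^{d-1})$ further members.

\smallskip
Since $d\ge3$, the term $O(m)$ in \eqref{eq:su} is also $o(m^{d-1})$. Each
direction $u$ is thus used $\omega_u/\lambda+o(m^{d-1})$ times. By
\eqref{eq:cone},
\[
\sum_j2m\,h(u^{(j)})=\frac{2m\,dv}{\lambda}+o(m^d)=2^{-d}v\,m^d+o(m^d).\qedhere
\]
\end{proof}

\subsection{From Fixed Degree to Linear Time}\label{sec:lift}

We pull the curves of Proposition~\ref{prop:generic} back under the map
$x_i\mapsto D_{q_i}(x_i)$. Taking the $q_i$ pairwise coprime, as in the index maps
of Agarwal and Cooley \cite{AC77}, keeps each call univariate.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $m$, the directions $u^{(1)},\dots,u^{(s)}$ and $\Phi$ as in
Proposition~\ref{prop:generic}, with
\[
\sum_j2m\,h(u^{(j)})\le(1+\varepsilon/2)\,2^{-d}v\,m^d.
\]
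None of these depends on $n$. Let $\Delta=d!\prod_{u\in\U}\prod_i|u_i|$ and
\[
q_i=\Delta\left(\left\lceil\frac{2n}{m\Delta}\right\rceil+i\right)+1
\quad(1\le i\le d),\qquad Q=q_1\cdots q_d.
\]
Then $2n/m\le q_i\le2n/m+O(1)$, and each $q_i$ is coprime to $\Delta$. A prime
dividing two of the $q_i$ would divide their difference, and hence $\Delta$. So
the $q_i$ are pairwise coprime.

For $t\in(\K^*)^d$, write $t^q=(t_1^{q_1},\dots,t_d^{q_d})$. As $\K$ is infinite,
we can choose the $t^{(j)}$ so that $\Phi((t^{(1)})^q,\dots,(t^{(s)})^q)\ne0$. Our
reduction uses the substitutions
\[
\sigma_j=\sigma_{\hat u^{(j)},\,t^{(j)}},\qquad\text{where }
\hat u_i^{(j)}=u_i^{(j)}Q/q_i.
\]
Note that $\hat u_i^{(j)}$ is invertible modulo $q_i$ and divisible by every other
$q_{i'}$.

\smallskip
\emph{Length.} We have $h(\hat u^{(j)})\le\frac{Qm}{2n}h(u^{(j)})$ and
$Q=(1+o(1))(2n/m)^d$. By \eqref{eq:E} and \eqref{eq:dim}, the length is at most
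\[
s+Q\sum_j2m\,h(u^{(j)})\le(1+\varepsilon/2+o(1))\,2^{-d}v\,(2n)^d
\le(1+\varepsilon)N
\]
for large $n$.

\smallskip
\emph{Injectivity.} Put $X_i=D_{q_i}(x_i)$. The monic polynomials
$D_k(x_i)X_i^l$, with $0\le k<q_i$ and $l\ge0$, have degrees $k+q_il$, which cover
$\N$ exactly once. Thus $x^\alpha$ is a combination of products $D_\gamma X^\mu$
with $\gamma_i<q_i$ and $q_i\mu_i\le\alpha_i$. If $\alpha\in2nP$, then
$\mu\in mP$. Every $c\in V_{2n}$ can therefore be written as
\[
c=\sum_{0\le\gamma_i<q_i}D_\gamma\cdot c_\gamma(X_1,\dots,X_d),
\qquad c_\gamma\in V_m.
\]
Fix $j$ and drop it from $u$, $\hat u$ and $t$. Put $y=w^Q$ and
$\zeta_i=\sigma_j(z_i)$, so that $\zeta_i^{q_i}=t_i^{q_i}y^{u_i}$. Then
$\sigma_j(c_\gamma(X))$ equals $\sigma_{u,t^q}(c_\gamma)$, written in the variable
$y$.

The exponents $\ip{\hat u}\gamma$ are distinct modulo $Q$, so the $Q$ monomials
$\zeta^\gamma$ are linearly independent over $\K(y)$. In particular $\zeta_i$ has
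degree $q_i$ over $\K(y)$, and $\zeta_i^{q_i}$ is not constant. By
Lemma~\ref{lem:basis}, applied for each $i$, the $Q$ elements
$\sigma_j(D_\gamma)$ have the same $\K(y)$-span as the $\zeta^\gamma$. They are
therefore independent too.

Consequently $\sigma_j(c)=0$ forces $\sigma_{u,t^q}(c_\gamma)=0$ for all $\gamma$.
If this holds for all $j$, Proposition~\ref{prop:generic} gives $c_\gamma=0$ for
all $\gamma$, and so $c=0$.

\smallskip
\emph{Running time.} Each $\sigma_j(D_\alpha)$ has at most $2^d$ terms. After
tabulating $O(n)$ powers of the parameters, all substitutions take $O(N)$
operations.

For decoding, put two indices $\alpha,\alpha'\in\N^d\cap2nP$ in the same class if
$\alpha_i\equiv\pm\alpha_i'\pmod{q_i}$ for each $i$. Since $q_i\ge2n/m$, each
class has $O(1)$ elements. Any exponent occurring in $\sigma_j(D_\alpha)$ is
congruent to $\pm\alpha_i\hat u_i^{(j)}$ modulo $q_i$. Together with $j$, it
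therefore determines the class of $\alpha$.

Up to zero rows and permutations, the matrix of $(\sigma_1,\dots,\sigma_s)$ on
$V_{2n}$ is thus block diagonal, with at most $N$ blocks of bounded size. Each
block is injective. Gaussian elimination in each block recovers $c$ from the
$\sigma_j(c)$ with $O(N)$ operations in total.
\end{proof}

\begin{remark}
In characteristic zero, the parameters are also cheap to find. The $q_i$-th powers
of $1,\dots,\deg\Phi+1$ are distinct, so the coordinates of the $t^{(j)}$ can be
chosen among these integers. This leaves a bounded number of candidates, each
tested with $O(\log n)$ operations in $\K$.
\end{remark}

\subsection{Comparisons With Previous Methods}

Table~\ref{tab:const} compares our constants with the constant $2^d\beta(P)$ of
Section~\ref{sec:known}. The first three rows come from Theorem~\ref{thm:box} and
the last two from Theorem~\ref{thm:main}.

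\begin{table}[!ht]
\begin{center}
\caption{Constants of linear time reductions to univariate multiplication, over an
infinite field}\label{tab:const}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c||c|c|}
\hline
\bf Degree & \bf Variables & \bf \cite{Gio12} with Kronecker & \bf This paper\\
\hline
Partial   & $d\ge2$ & $2^d$    & $1$\\
Total     & $d=2$   & $8$      & $2$\\
Euclidean & $d=2$   & $16/\pi$ & $4/\pi$\\
\hline
Total     & $d\ge3$ & $2^dd!$  & $1+\varepsilon$\\
Euclidean & $d=3$   & $48/\pi$ & $1+\varepsilon$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{A Note on Optimality}\label{sec:lower}

\begin{thm}\label{thm:lower}
Let $\K$ be any field and $P\subset\R^d$ a fixed shape.
\begin{enumerate}
\item Every reduction has length at least $(1-O(1/n))\,N$.
\item If $d=2$, every Lissajous reduction has length at least
$(\beta(P)-O(1/n))\,N$.
\end{enumerate}
Both bounds hold regardless of the running time and of the number of calls.
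\end{thm}

\begin{proof}
Let $\gamma\in\N^d\cap(2n-\kappa)P$. The vectors $\lfloor\gamma/2\rfloor$ and
$\lceil\gamma/2\rceil$ lie in $nP$ and add up to $\gamma$, so
$x^\gamma\in V_nV_n$. Hence $V_{2n-\kappa}\subset V_nV_n$. The image of $C$
contains this space, and the first bound follows from \eqref{eq:dim}.

Let $d=2$ and consider a Lissajous reduction with directions $u^{(j)}$. By
linearity, $C$ recovers every element of $V_nV_n$ from its images. The
substitutions are therefore jointly injective on $V_{2n-\kappa}$.

Let $[-h_1,h_1]\times[-h_2,h_2]$ be the bounding box of $P$. Then $P$ contains
$(\pm h_1,0)$ and $(0,\pm h_2)$. A substitution $\sigma_{u,t}$ annihilates the
nonzero binomial $z_1^{u_2}z_2^{-u_1}-t_1^{u_2}t_2^{-u_1}$. Multiply the images of
this binomial under the four elements of the group generated by the inversions.
The result is a nonzero element of $R$, annihilated by $\sigma_{u,t}$. Its
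exponents lie in the convex hull of $(\pm2u_2,0)$ and $(0,\pm2u_1)$. Since
$h(u)\ge\max(h_1|u_1|,h_2|u_2|)$, it belongs to $V_{2h(u)/(h_1h_2)}$.

The product of these elements over all calls is nonzero and is annihilated by
every substitution. It cannot lie in $V_{2n-\kappa}$, so
\[
\sum_j\frac{2h(u^{(j)})}{h_1h_2}>2n-\kappa.
\]
By \eqref{eq:E}, the length is at least $2(n-\kappa)(2n-\kappa)h_1h_2$. As
$N=vn^2+O(n)$ and $\beta(P)=4h_1h_2/v$, the second bound follows.
\end{proof}

Over an infinite field, the infimum of the constants of linear time reductions is
therefore exactly $1$ for every shape with $d\ge3$, and for rectangles with $d=2$.
Among Lissajous reductions in two variables it is exactly $\beta(P)$. In
particular, the hypothesis $d\ge3$ in Theorem~\ref{thm:main} cannot be dropped.

\begin{remark}
Theorem~\ref{thm:main} has no counterpart for total degree in monomial basis, if
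one uses substitutions $x_i\mapsto t_iw^{u_i}$ with $u\ne0$. To see this, let
$d\ge2$. Restrict the simplex of exponents of the product to the points where any
two barycentric coordinates add up to at least $\eta$. This keeps a fraction
$1-O(\eta^2)$ of the volume. Now rescale a nonconstant affine form to have range
$[0,1]$ on the simplex. Two vertices have values at most $1/2$, or two have values
at least $1/2$. So its range on the restricted set has length at most $1-\eta/2$.
Injectivity on the corresponding monomials then forces a constant of at least
$(1-O(\eta^2))/(1-\eta/2)$, which exceeds $1$ for small $\eta$. For this kind of
reduction, the Chebyshev basis is thus strictly better than the monomial one when
$d\ge3$.
\end{remark}

\section{Conclusion}

The factor two in Giorgi's reduction need not be paid once per variable. It
disappears as soon as there are two variables. From three variables on, over an
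infinite field, the padding of Kronecker substitution can be made arbitrarily
small as well, for every convex notion of degree. The resulting constant is
optimal among bilinear reductions.

Our results concern exact arithmetic. We have not implemented the algorithms or
studied their numerical stability. Algorithm {\tt PM-Lissajous} is simple enough
for such a study, while Theorem~\ref{thm:main} would first need explicit
parameters and smaller blocks. It also remains open whether a linear time
reduction of another kind reaches the constant $1$ for bivariate polynomials of
bounded total degree.

\end{document}
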